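\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb,cite}

\newcommand{\vecf}{\operatorname{vec}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}

\title{A Sharp Determinantal Comparison Theorem for Correlated Gaussian
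Matrices and Its Application to MIMO Outage Duration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\bH_1,\ldots,\bH_K$ be zero-mean, jointly circularly symmetric complex
Gaussian matrices, and consider the probability that each $\bH_i$ lies in a
balanced pseudoconvex domain $\cD_i$. Such domains include the nonconvex sets
on which the mutual information, or a product of leading singular values, is
below a threshold. We find the best constants that compare this probability
under two arbitrary covariance matrices $\Sigma$ and $\Sigma'$. For nonsingular
covariances they are the extreme values of
$\det(\bV^\dag\Sigma'\bV)/\det(\bV^\dag\Sigma\bV)$ over block diagonal
isometries $\bV$. The same holds, with square roots, for real Gaussian
matrices and symmetric convex sets. In particular, the joint distribution
functions of the absolute values of two zero-mean Gaussian vectors are ordered
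if and only if the principal minors of their covariances are ordered the
opposite way. As an application, we study how long an outage lasts in an
$m\times n$, $m\leq n$, multiple-input multiple-output (MIMO) Rayleigh channel
with i.i.d. stationary sub-channels. Convolving the Doppler spectrum with a
probability measure never increases the probability of outage throughout an
interval. If the spectral density is supported on a band of width $B$ and is
locally bounded away from zero inside it, then at multiplexing gain $0<r<m$
and high SNR this probability decays in the length of the interval at the
exponential rate $(1+o(1))Bn(m-r)\log\mathrm{SNR}$.
\end{abstract}

\pagestyle{myheadings} \thispagestyle{plain}
\markboth{COMPARISON OF CORRELATED GAUSSIAN MATRICES}{COMPARISON OF CORRELATED
GAUSSIAN MATRICES}

\section{Introduction}
The singular values of correlated Gaussian matrices describe how a
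multiple-input multiple-output (MIMO) wireless channel evolves in time. Wang
and Abdi \cite{WA} obtained their joint density for two matrices whose
corresponding entries have correlation $\rho$. Two-time distributions yield
correlation coefficients, level crossing rates and average outage durations
\cite{WA2,WA3}. The probability of a \emph{long} outage, however, involves many
matrices, and the usual fading models are not Markov, so the two-matrix density
cannot be iterated. In the absence of a formula, the basic question is how the
joint distribution responds to a change of the covariance.

This question is classical even for $1\times1$ matrices, whose singular values
are absolute values. Slepian's inequality \cite{Slepian} orders one-sided
Gaussian probabilities by the entries of the correlation matrix, but its direct
analogue for absolute values is false \cite{Sidak}. Royen \cite{Royen,LM} proved
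the Gaussian correlation inequality for symmetric convex sets. His argument
compares two covariances that are joined by a path along which all the
principal minors are monotone. The inverse Brascamp--Lieb inequality of Nakamura
and Tsuji \cite{NT}, as extended by Milman \cite{Milman}, gives the best
constant in a lower bound by a product of Gaussian probabilities, that is, when
the second covariance is block diagonal. Milman \cite[\S3.3]{Milman} left open
whether this approach can recover Royen's monotonicity. These results concern
convex sets, and MIMO outage sets are in general not convex. Barthe and
Cordero-Erausquin \cite{BCE} proved a correlation inequality for
plurisubharmonic functions of a complex Gaussian vector. It applies to the mutual
information, but not to the indicator of an outage.

Here both covariances are arbitrary and no path is needed. We show that a
comparison of the two laws, with any given constant, holds on all product sets
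if and only if the corresponding comparison holds for certain minors of the
covariances. The factors may be any balanced pseudoconvex domains for zero-mean
circularly symmetric complex matrices (Theorem \ref{th:complex}), and any
symmetric convex sets for zero-mean real matrices (Theorem \ref{th:real}). We
are not aware of an earlier statement of this equivalence even for real
scalars. We then use it to determine, to leading order at high signal-to-noise
ratio (SNR), the decay rate of the outage duration in a bandlimited MIMO
channel with i.i.d. sub-channels (Theorem \ref{th:exponent}).

Section \ref{sec:problem} sets up the problem. Sections \ref{sec:complex} and
\ref{sec:real} treat the complex and the real case, by different methods.
Consequences for the joint cumulative distribution function (CDF) of singular
values are collected in section \ref{sec:cdf}. Section \ref{sec:mimo} is devoted
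to outage durations, and section \ref{sec:conclusion} concludes.

{\it Notation}: We write $\cdot^\dag$ for the conjugate transpose,
$\cdot^\star$ for the complex conjugate, $\jmath=\sqrt{-1}$, and $\|\cdot\|$ for
the Euclidean or Frobenius norm. Vectors are columns, and $\vecf(\bH)$ lists the
entries of $\bH$. The singular values of $\bH$ are
$s_1(\bH)\geq s_2(\bH)\geq\cdots$. The circularly symmetric complex normal law
is $\CN$, and ``psh'' means plurisubharmonic. With
$\partial_k=\partial/\partial z_k$ and
$\bar\partial_j=\partial/\partial z_j^\star$, the Levi matrix of $u$ is
$\cL u=(\bar\partial_j\partial_ku)_{j,k}$, so a smooth $u$ is psh exactly when
$\cL u\succeq0$. The Fourier transform is
$\hat g(f)=\int g(t)e^{-2\pi\jmath ft}dt$. Logarithms are natural.

\section{Problem Description}\label{sec:problem}
Let $\bH_1,\ldots,\bH_K$ be zero-mean jointly Gaussian matrices, where $\bH_i$
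has $d_i$ entries. Stack the vectors $\bx_i=\vecf(\bH_i)$ into a vector $\bx$ of
length $d=\sum_id_i$, with covariance $\Sigma=(\Sigma_{ij})_{i,j=1}^K$. A second
family $\bH_1',\ldots,\bH_K'$ of the same sizes gives a vector $\by$ with
covariance $\Sigma'$. In the \emph{complex case},
$\bx\sim\CN(\bzero,\Sigma)$ and $\by\sim\CN(\bzero,\Sigma')$. In the \emph{real
case}, all vectors and matrices are real. The covariances may be singular.

In the real case, a set is \emph{admissible} if it is nonempty, open, convex
and symmetric about the origin, and a function is admissible if it is finite,
even and convex. In the complex case, a set $\cD$ is admissible if it is a
pseudoconvex domain that is balanced, i.e., $\zeta\cD\subset\cD$ for
$|\zeta|\leq1$. A function $\varphi$ is then admissible if it is psh and
$\varphi(\zeta\bz)=\varphi(\bz)$ for $|\zeta|=1$. We need only the following
classical facts about these notions.

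\begin{proposition}[{\rm Balanced pseudoconvex domains, see \cite{JP}}]
\label{pro:gauge}
In the complex case, every nonempty set $\{\varphi<c\}$ with $\varphi$
admissible is admissible. Every admissible set equals $\{p<1\}$, where its
Minkowski functional $p$ is psh, $p(\zeta\bz)=|\zeta|p(\bz)$ for
$\zeta\in\CC$, and $0\leq p(\bz)\leq C\|\bz\|$.
\end{proposition}

Every matrix norm is admissible in both cases. In the complex case so are
\begin{equation}\label{eq:examples}
s_1(\bH)s_2(\bH)\cdots s_l(\bH)\qquad\text{and}\qquad
\log\det(\bI+\gamma\bH\bH^\dag),\quad\gamma>0.
\end{equation}
Indeed, the first is the operator norm of the matrix of $l\times l$ minors of
$\bH$, which is holomorphic in $\bH$. By the Cauchy--Binet formula, the second
is the logarithm of a sum of squared moduli of polynomials. Finite maxima of
admissible functions are admissible.

A \emph{block isometry} is a block diagonal matrix $\bV$ whose $i$th block
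$\bV_i$ is $d_i\times k_i$, $0\leq k_i\leq d_i$, with orthonormal columns. We
call $\det(\bV^\dag\Sigma\bV)$ a \emph{block minor} of $\Sigma$, with the value
$1$ if all $k_i=0$. When all $d_i=1$, these are the principal minors. For
$\kappa>0$ consider the condition
\begin{equation}\label{eq:minors}
\kappa\det(\bV^\dag\Sigma\bV)\leq\det(\bV^\dag\Sigma'\bV)
\qquad\text{for every block isometry }\bV.
\end{equation}
Our aim is to show that (\ref{eq:minors}) governs the comparison of
$\Prob(\bx\in\cD)$ with $\Prob(\by\in\cD)$ for all \emph{admissible products},
that is, sets $\cD=\cD_1\times\cdots\times\cD_K$ with admissible factors.

\section{Comparison of Complex Gaussian Matrices}\label{sec:complex}
The first lemma holds in both the real and the complex case.

\begin{lemma}[{\rm From minors to determinants}]\label{lem:minors}
If (\ref{eq:minors}) holds, then
\begin{equation}\label{eq:dets}
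\kappa\det(\bI+\Sigma\bA)\leq\det(\bI+\Sigma'\bA)
\end{equation}
for every block diagonal $\bA\succeq0$. Moreover, (\ref{eq:minors}) holds for
$\Sigma+\delta\bI$ and $\Sigma'+\delta\bI$ whenever $\delta>0$.
\end{lemma}
\begin{proof}
Diagonalize $\bA$ by a block diagonal unitary matrix $\bU$, with eigenvalues
$\alpha_j\geq0$. Let $\bU_J$ consist of the columns of $\bU$ with indices in
$J$. It is a block isometry, and
\[
\det(\bI+\Sigma\bA)=\sum_{J\subset\{1,\ldots,d\}}
\det(\bU_J^\dag\Sigma\bU_J)\prod_{j\in J}\alpha_j .
\]
Comparing term by term gives (\ref{eq:dets}). If $\bV$ has $k$ columns, then
$\det(\bV^\dag\Sigma\bV+\delta\bI)=\sum_J\delta^{k-|J|}
\det(\bV_J^\dag\Sigma\bV_J)$, which gives the second claim.
\end{proof}

The next identity is of the Duistermaat--Heckman \cite{DH} or Parisi--Sourlas
\cite{PS} type. We prove the form that we need directly.

\begin{lemma}[{\rm A localization identity}]\label{lem:local}
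Let $u$ be a smooth psh function on $\CC^d$ such that $u$ and each of its
derivatives grow at most polynomially. With a scalar $\eta\sim\CN(0,1)$, put
\[
U(\bw)=\E_\eta[u(\eta\bw)],\qquad \bA(\bw)=\E_\eta[(\cL u)(\eta\bw)].
\]
Then, for every $\Sigma\succeq0$ and $\bw\sim\CN(\bzero,\Sigma)$,
\begin{equation}\label{eq:local}
\E\left[e^{-U(\bw)}\det\big(\bI+\Sigma\bA(\bw)\big)\right]=e^{-u(\bzero)}.
\end{equation}
\end{lemma}
\begin{proof}
Replacing $u(\bz)$ by $u(\Sigma^{1/2}\bz)$ reduces the claim to $\Sigma=\bI$.
Since $1/|\eta|$ is integrable, we may define
$a_k(\bw)=\E_\eta[(\partial_ku)(\eta\bw)/\eta^\star]$. These functions are
smooth with polynomially growing derivatives, and
\begin{equation}\label{eq:three}
\bar\partial_ja_k=A_{jk},\qquad
\bar\partial_jU=\sum_kA_{jk}w_k,\qquad
\sum_kw_ka_k=U-u(\bzero).
\end{equation}
The first relation is the chain rule. The second follows from
$\bar\partial_jU=\E_\eta[\eta^\star(\bar\partial_ju)(\eta\bw)]$ and the Gaussian
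integration by parts $\E[\eta^\star F]=\E[\partial F/\partial\eta]$. For the
third, let $\mu(s)$ be the mean of $u(\eta\bw)$ over the circle $|\eta|^2=s$.
The mean of $\eta\,\partial[u(\eta\bw)]/\partial\eta$ over this circle is
$s\mu'(s)$. Hence
\[
\sum_kw_ka_k=\int_0^\infty\mu'(s)e^{-s}ds
=\int_0^\infty\mu(s)e^{-s}ds-\mu(0)=U-u(\bzero).
\]

For $0\leq t\leq1$ set $\bM=\bI+t\bA$, $\Phi=\|\bw\|^2+tU$, and
$Z(t)=\pi^{-d}\int e^{-\Phi}\det\bM\,d\bw$. Since $u$ is psh,
$U\geq u(\bzero)$, so all the integrands below have Gaussian decay. Let $C_{jk}$
be the cofactors of $\bM$. As $M_{jk}=\bar\partial_j(w_k^\star+ta_k)$ and the
$\bar\partial_j$ commute, Piola's identity gives
$\sum_j\bar\partial_jC_{jk}=0$. Also
$\sum_jC_{jk}M_{jl}=\delta_{kl}\det\bM$, and
$\bar\partial_j\Phi=(\bM\bw)_j$ by (\ref{eq:three}). Integration by parts yields
\[
\begin{split}
\int e^{-\Phi}\frac{\partial\det\bM}{\partial t}\,d\bw
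&=\int e^{-\Phi}\sum_{j,k}C_{jk}\,\bar\partial_ja_k\,d\bw
=\int e^{-\Phi}\sum_{j,k}C_{jk}(\bM\bw)_j\,a_k\,d\bw\\
&=\int e^{-\Phi}\big(U-u(\bzero)\big)\det\bM\,d\bw .
\end{split}
\]
Therefore $Z'(t)=-u(\bzero)Z(t)$. Since $Z(0)=1$, we obtain
$Z(1)=e^{-u(\bzero)}$.
\end{proof}

\begin{theorem}\label{th:complex}
In the complex case, for any $\Sigma,\Sigma'\succeq0$ and $\kappa>0$, the
inequality
\begin{equation}\label{eq:complex}
\Prob(\bx\in\cD)\geq\kappa\,\Prob(\by\in\cD)
\end{equation}
holds for every admissible product $\cD$ if and only if (\ref{eq:minors}) holds.
\end{theorem}
\begin{proof}
Assume (\ref{eq:minors}), and take $\bx$ and $\by$ independent. Let
$u(\bz)=\sum_iu_i(\bz_i)$, where each $u_i$ is as in Lemma \ref{lem:local}. With
independent $\xi,\eta\sim\CN(0,1)$, define
\begin{gather*}
f(\bz)=\exp\big(-\E_\xi[u(\xi\bz)]\big),\\
U(\bx,\by)=\E_{\xi,\eta}[u(\xi\bx+\eta\by)],\qquad
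\bA(\bx,\by)=\E_{\xi,\eta}[(\cL u)(\xi\bx+\eta\by)].
\end{gather*}
The matrix $\bA(\bx,\by)$ is block diagonal and positive semidefinite. For fixed
$\bx$, apply Lemma \ref{lem:local} to the function
$\bw\mapsto\E_\xi[u(\xi\bx+\bw)]$ and the covariance $\Sigma'$, and then average
over $\bx$. This gives the first of the identities
\begin{align}
\E[f(\bx)]&=\E\left[e^{-U(\bx,\by)}
\det\big(\bI+\Sigma'\bA(\bx,\by)\big)\right],\label{eq:swap1}\\
\E[f(\by)]&=\E\left[e^{-U(\bx,\by)}
\det\big(\bI+\Sigma\bA(\bx,\by)\big)\right].\label{eq:swap2}
\end{align}
The second follows by fixing $\by$ instead, since $U$ and $\bA$ are symmetric in
their two arguments. By (\ref{eq:dets}),
\begin{equation}\label{eq:f}
\E[f(\bx)]\geq\kappa\,\E[f(\by)].
\end{equation}

Now let $p_i$ be the Minkowski functional of $\cD_i$, and let $N$ be a positive
integer. By Proposition \ref{pro:gauge}, $v_i=Np_i^{2N}/N!$ is nonnegative, psh
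and of polynomial growth. Its convolutions $u_i$ with a smooth, radial, compactly
supported approximate identity satisfy the hypotheses of Lemma \ref{lem:local}
and decrease pointwise to $v_i$. As $\E|\xi|^{2N}=N!$, dominated convergence
gives (\ref{eq:f}) for
\[
f(\bz)=\exp\Big(-N\sum_ip_i(\bz_i)^{2N}\Big).
\]
As $N\to\infty$, this function tends everywhere to the indicator of $\cD$, and
(\ref{eq:complex}) follows.

Conversely, given a block isometry with $k$ columns, take
$\cD_i=\{\|\bV_i^\dag\bz_i\|<\delta\}$. As $\delta\to0$,
\begin{equation}\label{eq:thin}
\delta^{-2k}\,\Prob(\bx\in\cD)\to c/\det(\bV^\dag\Sigma\bV),
\end{equation}
where $c>0$ depends only on $k_1,\ldots,k_K$, and the limit is $+\infty$ if the
minor vanishes. The same holds for $\by$, so (\ref{eq:complex}) implies
(\ref{eq:minors}).
\end{proof}

The idea of writing both probabilities as integrals against one auxiliary law
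comes from Royen \cite{Royen}, who did so for the derivative of the probability
of a box, using Laplace transforms.

\section{Comparison of Real Gaussian Matrices}\label{sec:real}
Lemma \ref{lem:local} depends on the complex structure. In the real case we
instead rotate two independent copies of an extremizer. This device is due to
Lieb \cite{Lieb}, and it was applied to even log-concave functions in
\cite{NT,Milman}. Those proofs follow the marginals of the rotated function and
use the central limit theorem. We follow its sections, which keep the product
form.

For $\lambda>0$, let $\mathcal{C}_\lambda$ be the set of functions
$\varphi(\bz)=\sum_i\varphi_i(\bz_i)$ on $\mathbb{R}^d$ such that each
$\varphi_i$ is even and convex, $\varphi_i(\bzero)=0$, and
$\frac\lambda2\|\bz_i\|^2-\varphi_i(\bz_i)$ is convex.

\begin{lemma}[{\rm Quadratic minimizers}]\label{lem:quadratic}
If $\Sigma$ is nonsingular, then
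$\mathcal{R}(\varphi)=\E[e^{-\varphi(\bx)}]/\E[e^{-\varphi(\by)}]$ attains its
minimum over $\mathcal{C}_\lambda$ at a function $\frac12\bz^T\bA\bz$ with
$\bA\succeq0$ block diagonal.
\end{lemma}
\begin{proof}
The members of $\mathcal{C}_\lambda$ are convex and lie between $0$ and
$\frac\lambda2\|\bz\|^2$. Hence $\mathcal{C}_\lambda$ is compact under locally
uniform convergence. By bounded convergence $\mathcal{R}$ is continuous, so it
has a minimum $c>0$. Let $\varphi$ be any minimizer, and put
\[
\Psi(\ba,\bb)=\varphi\Big(\frac{\ba+\bb}{\sqrt2}\Big)
+\varphi\Big(\frac{\ba-\bb}{\sqrt2}\Big),\qquad
\varphi_\ba(\bb)=\Psi(\ba,\bb)-\Psi(\ba,\bzero).
\]
Then $\varphi_\ba\in\mathcal{C}_\lambda$ for every $\ba$, and
$\Psi(\ba,\bb)=\Psi(\bb,\ba)$ because $\varphi$ is even. Let $\tilde\bx$ and
$\tilde\by$ be copies of $\bx$ and $\by$, all four being independent. Applying
$\mathcal{R}\geq c$ in the second argument of $\Psi$, and then in the first, we
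get
\begin{equation}\label{eq:chain}
\E[e^{-\Psi(\bx,\tilde\bx)}]\geq c\,\E[e^{-\Psi(\bx,\tilde\by)}]
\geq c^2\,\E[e^{-\Psi(\by,\tilde\by)}].
\end{equation}
The vectors $(\bx\pm\tilde\bx)/\sqrt2$ are independent copies of $\bx$, and
likewise for $\by$. So the two ends of (\ref{eq:chain}) are
$(\E[e^{-\varphi(\bx)}])^2$ and $c^2(\E[e^{-\varphi(\by)}])^2$, which are equal.
Equality in the first step forces $\mathcal{R}(\varphi_\ba)=c$ for almost every
$\ba$, and hence, by continuity, for every $\ba$. Thus every section
$\varphi_\ba$ of a minimizer is a minimizer.

By Alexandrov's theorem, we can choose $\ba$ so that each $\varphi_i$ has a
second-order Taylor expansion at $\ba_i/\sqrt2$. The minimizer
$\psi=\varphi_\ba$ then satisfies
$\psi(\bb)=\frac12\bb^T\bA\bb+o(\|\bb\|^2)$ with $\bA\succeq0$ block diagonal.
Its section at the origin is $2\psi(\bb/\sqrt2)$. By iteration, each
$2^k\psi(2^{-k/2}\bb)$ is a minimizer, and so is the limit
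$\frac12\bb^T\bA\bb$.
\end{proof}

\begin{theorem}\label{th:real}
In the real case, for any $\Sigma,\Sigma'\succeq0$ and $\kappa>0$, the
inequality
\begin{equation}\label{eq:real}
\Prob(\bx\in\cD)\geq\sqrt\kappa\;\Prob(\by\in\cD)
\end{equation}
holds for every admissible product $\cD$ if and only if (\ref{eq:minors}) holds.
\end{theorem}
\begin{proof}
Assume (\ref{eq:minors}). For $\varphi=\frac12\bz^T\bA\bz$ we have
$\mathcal{R}(\varphi)^2=\det(\bI+\Sigma'\bA)/\det(\bI+\Sigma\bA)$. If $\Sigma$ is
nonsingular, Lemmas \ref{lem:minors} and \ref{lem:quadratic} therefore give
$\mathcal{R}\geq\sqrt\kappa$ on $\mathcal{C}_\lambda$. Adding $\delta\bI$ to both
covariances and letting $\delta\to0$ extends this to singular $\Sigma$.

The function $\frac\lambda2\sum_i\dist(\bz_i,\cD_i)^2$ belongs to
$\mathcal{C}_\lambda$, because $\|\bz_i\|^2-\dist(\bz_i,\cD_i)^2$ is a supremum
of affine functions. Letting $\lambda\to\infty$ gives (\ref{eq:real}) for the
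closure of $\cD$. The open set $\cD$ is the increasing union of the closures of
$t\cD$, $t\uparrow1$, so (\ref{eq:real}) holds for it too. The converse follows
as in (\ref{eq:thin}), with $\delta^{-k}$ on the left and the square root of the
minor on the right.
\end{proof}

\section{Joint CDF of Singular Values}\label{sec:cdf}
Let $\beta=1$ in the real case and $\beta=2$ in the complex case. For admissible
functions $\varphi_1,\ldots,\varphi_K$, such as those of section
\ref{sec:problem}, define
\[
F(t_1,\ldots,t_K)=\Prob\big(\varphi_i(\bH_i)\leq t_i,\ i=1,\ldots,K\big),
\]
and define $F'$ in the same way from the $\bH_i'$. Since $\{\varphi\leq t\}$ is
the decreasing intersection of the sets $\{\varphi<t+\delta\}$, condition
(\ref{eq:minors}) implies $F\geq\kappa^{\beta/2}F'$.

\begin{corollary}\label{cor:sharp}
Let $\Sigma$ and $\Sigma'$ be nonsingular, and let $\kappa_-$ and $\kappa_+$ be
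the minimum and maximum of $\det(\bV^\dag\Sigma'\bV)/\det(\bV^\dag\Sigma\bV)$
over all block isometries. Then, over all admissible products,
\[
\inf_\cD\frac{\Prob(\bx\in\cD)}{\Prob(\by\in\cD)}=\kappa_-^{\beta/2},\qquad
\sup_\cD\frac{\Prob(\bx\in\cD)}{\Prob(\by\in\cD)}=\kappa_+^{\beta/2}.
\]
In particular, $\kappa_-^{\beta/2}F'\leq F\leq\kappa_+^{\beta/2}F'$ at all
thresholds.
\end{corollary}
\begin{proof}
Apply Theorem \ref{th:complex} or \ref{th:real} to $(\Sigma,\Sigma')$ and to
$(\Sigma',\Sigma)$.
\end{proof}

\begin{corollary}\label{cor:damping}
Let $(c_{ij})$ be a $K\times K$ positive semidefinite matrix with unit diagonal,
real in the real case. If $\Sigma'_{ij}=c_{ij}\Sigma_{ij}$ for all $i,j$, then
$F\geq F'$.
\end{corollary}
\begin{proof}
The matrix $\bV^\dag\Sigma'\bV$ is the entrywise product of $\bV^\dag\Sigma\bV$
with the matrix obtained from $(c_{ij})$ by repeating the $i$th row and column
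$k_i$ times. The latter is positive semidefinite with unit diagonal. By
Oppenheim's inequality \cite[\S7.8]{HJ}, such a product does not decrease the
determinant of a positive semidefinite matrix. So (\ref{eq:minors}) holds with
$\kappa=1$.
\end{proof}

Several special cases are worth recording.
\begin{itemize}
\item Let all $d_i=1$. In both cases,
$\Prob(|x_i|\leq t_i\ \forall i)\geq\Prob(|y_i|\leq t_i\ \forall i)$ for all
positive thresholds if and only if every principal minor of $\Sigma$ is at most
the corresponding minor of $\Sigma'$. This is the exact counterpart of Slepian's
inequality for absolute values.

\item Let $\bH$ and $\bG$ be the two $m\times n$ matrices of \cite{WA}, with
i.i.d. $\CN(0,1)$ entries and cross-covariance $\rho\bI_{mn}$, $|\rho|<1$. Their
block minors are products of at most $mn$ factors $1-|\rho|^2\sigma^2$, where
$\sigma\leq1$ runs over the singular values of $\bV_1^\dag\bV_2$. Hence
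$|\rho'|\leq|\rho|$ implies
\[
F_{\rho'}\leq F_\rho\leq
\left(\frac{1-|\rho'|^2}{1-|\rho|^2}\right)^{mn}F_{\rho'}.
\]

\item Split the indices into groups, and let $c_{ij}$ be $1$ within a group and
$c\in[0,1]$ between groups. In the real case Corollary \ref{cor:damping} recovers
Royen's monotonicity theorem. With $c=0$, in either case, it shows that $F$ is at
least the product of the joint CDFs of the groups.

\item If $\Sigma\preceq\Sigma'$, then (\ref{eq:minors}) holds with $\kappa=1$,
and $F\geq F'$. For convex sets this is Anderson's inequality \cite{Anderson}.
\end{itemize}

The products in (\ref{eq:examples}) cannot be replaced by individual singular
values. Let $z_1,z_2,z_3$ be i.i.d. $\CN(0,1)$,
$\bH_1=\left[\begin{smallmatrix}z_1&z_2\\z_3&0\end{smallmatrix}\right]$ and
$\bH_2=z_1$. As $|z_1|$ grows, $|\det\bH_1|$ is fixed and $\|\bH_1\|$ increases,
so $s_2(\bH_1)$ decreases to zero. The events $s_2(\bH_1)\leq1$ and
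$s_1(\bH_2)\leq1$ are therefore negatively correlated.

\section{Application to Outage Duration in MIMO Channels}\label{sec:mimo}
Consider the continuous-time Rayleigh channel of \cite[\S5]{WA}. After a
transposition if necessary, $\bH(t)$ is $m\times n$ with $m\leq n$. Its entries
are i.i.d. stationary, zero-mean, unit-variance, circularly symmetric Gaussian
processes with continuous paths and autocorrelation
$\rho_h(\tau)=\E[h(t)h^\star(t-\tau)]$. For an SNR $\gamma$ per transmit antenna
and a rate $R>0$, let
\begin{equation}\label{eq:pT}
p(T)=\Prob\left(\log\det\big(\bI+\gamma\bH(t)\bH^\dag(t)\big)\leq R
\ \text{ for all }0\leq t\leq T\right).
\end{equation}
Thus $p(0)$ is the outage probability, and $p(T)/p(0)$ is the probability that an
outage in progress lasts for a further time $T$. By continuity, $p(T)$ is a
decreasing limit of joint CDFs at finitely many instants, so section
\ref{sec:cdf} applies to it.

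\begin{theorem}\label{th:duration}
The exponent $\theta(\gamma,R)=-\lim_{T\to\infty}T^{-1}\log p(T)$ exists and is
finite, and $p(T)\leq e^{-\theta T}$ for all $T$. If a second such channel has
autocorrelation $\rho_h(\tau)c(\tau)$, where $c$ is positive definite and
$c(0)=1$, then its probability (\ref{eq:pT}) is at most $p(T)$, for all $T$,
$\gamma$ and $R$.
\end{theorem}
\begin{proof}
Corollary \ref{cor:damping}, with the instants in $[0,T]$ and in $(T,T+T']$ as two
groups, gives $p(T+T')\geq p(T)p(T')$. By continuity, $p(T)>0$ for small $T$, and
hence for all $T$. So $-\log p$ is finite, nondecreasing and subadditive, and
$-T^{-1}\log p(T)$ converges to its infimum. The last claim is Corollary
\ref{cor:damping} with $c_{ij}=c(t_i-t_j)$.
\end{proof}

Multiplying $\rho_h$ by a continuous $c$ convolves the Doppler spectrum with a
probability measure. For instance, passing from Clarke's model
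$J_0(2\pi f_{\!D}\tau)$ to the model
$J_0(2\pi f_{\!D}\tau)J_0(2\pi f_{\!D}'\tau)$ of two moving terminals makes the
remaining duration of an outage stochastically smaller. For a real scalar
process, the analogue of $\theta$ is the ball exponent studied in \cite{FFM}.

To evaluate $\theta$ at high SNR, we need the following result and a lemma on
polynomial matrices.

\begin{proposition}[{\rm Berndtsson \cite{Berndtsson}}]\label{pro:B}
Let $\varphi(\zeta,\bz)$ be psh on $\CC\times\CC^k$ and unchanged when $\bz$ is
multiplied by a scalar of modulus one. If $\int e^{-\varphi(\zeta,\bz)}d\bz$ is
finite for all $\zeta$, then $-\log\int e^{-\varphi(\zeta,\bz)}d\bz$ is
subharmonic in $\zeta$.
\end{proposition}

\begin{lemma}[{\rm Minors of a Gaussian polynomial matrix}]\label{lem:poly}
Let $\bP(z)=\sum_{k=0}^{Q-1}\bP^{(k)}z^k$ be $m\times n$, $m\leq n$, with i.i.d.
$\CN(0,1)$ coefficients, and let $N=nQ-m+1$. There is a fixed choice of $N$
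coefficients $\bb=(b_0,\ldots,b_{N-1})$, from at most $n$ of the $m\times m$
minors of $\bP(z)$, such that for every Borel set $E\subset\CC^N$ and $0<s<1$,
\begin{equation}\label{eq:smallball}
\Prob(\bb\in E)\leq\Gamma(1-s)^{(m-1)N}\big(\pi^{-N}\vol E\big)^s .
\end{equation}
\end{lemma}
\begin{proof}
We choose coefficients with diagonal initial terms, an idea taken from the
algebra of polynomial minors \cite{SS}. Number rows and columns from $0$. In the
$m\times nQ$ matrix $[\bP^{(0)}\ \cdots\ \bP^{(Q-1)}]$, denote the entry in row
$j$ and column $a+j$ by $y_{j,a}$, and give this variable the weight $a^2$.

For $0\leq a<N$, take the minor of $\bP(z)$ on the columns $a,\ldots,a+m-1$
modulo $n$, in that order. Let $b_a$ be its coefficient of degree
$\sum_{j=0}^{m-1}\lfloor(a+j)/n\rfloor$. Then $b_a$ is a signed sum of distinct
monomials $\prod_jy_{j,a_j}$. The degree and the column residues together fix
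the sum of the column numbers $a_j+j$, so $\sum_ja_j=ma$ in each monomial. The
diagonal monomial $\prod_jy_{j,a}$ occurs. It has weight $ma^2$, and by strict
convexity every other monomial has larger weight.

Let $J=\det(\partial b_a/\partial y_{m-1,a'})_{0\leq a,a'<N}$. It is a homogeneous
polynomial in the variables $\by$ of the first $m-1$ rows. A term in its
expansion arises by choosing one monomial from each $b_a$ and dividing their
product by $\prod_{a'}y_{m-1,a'}$. Hence $J$ has a unique monomial of least
weight $w=(m-1)\sum_{a<N}a^2$, namely
\[
J_0=\prod_{a=0}^{N-1}\prod_{j=0}^{m-2}y_{j,a},
\]
with coefficient one. Define $J_\zeta$ by replacing each $y_{j,a}$ in $J$ by
$\zeta^{a^2}y_{j,a}$ and dividing by $\zeta^w$. This is a polynomial in
$(\zeta,\by)$, homogeneous in $\by$, and equal to $J_0$ at $\zeta=0$. For
$\delta>0$, Proposition \ref{pro:B} with
$\varphi=s\log(|J_\zeta|^2+\delta)+\|\by\|^2$ shows that
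$-\log\E[(|J_\zeta|^2+\delta)^{-s}]$ is subharmonic. It is constant on
$|\zeta|=1$, where $|J_\zeta|$ has the law of $|J|$. Comparing with $\zeta=0$
and letting $\delta\to0$, we find
\begin{equation}\label{eq:negmoment}
\E|J|^{-2s}\leq\E|J_0|^{-2s}=\Gamma(1-s)^{(m-1)N}.
\end{equation}
For $m=1$ we have $J=1$, and (\ref{eq:negmoment}) is trivial.

Given all the variables except $y_{m-1,0},\ldots,y_{m-1,N-1}$, the vector $\bb$ is
an affine function of these, with determinant $J$. So the conditional probability
of $\bb\in E$ is at most $\min\{1,\pi^{-N}|J|^{-2}\vol E\}$. Now use
$\min\{1,x\}\leq x^s$ and (\ref{eq:negmoment}).
\end{proof}

\begin{theorem}\label{th:exponent}
Suppose that $\rho_h(\tau)=\int S(f)e^{2\pi\jmath f\tau}df$, where $S$ vanishes
outside an interval of length $B$ and is bounded away from zero on each compact
subset of its interior. Then, for every real $r$ with $0<r<m$,
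\begin{equation}\label{eq:exponent}
\lim_{\gamma\to\infty}\frac{\theta(\gamma,r\log\gamma)}{\log\gamma}=B\,n\,(m-r).
\end{equation}
This includes Clarke's model, with $B=2f_{\!D}$.
\end{theorem}
\begin{proof}
\emph{Step 1: the upper bound on $\theta$.} Fix $B_1>B$ and put $t_k=k/B_1$.
Choose a Schwartz function $g_1$ such that $\hat g_1$ equals $1/B_1$ on the band
and is supported in an interval of length less than $B_1$. By Poisson summation,
each entry of the channel satisfies $h(t)=\sum_kh(t_k)g_1(t-t_k)$. Hence the
conditions
\begin{equation}\label{eq:samples}
|h(t_k)|\leq\delta\big(1+\dist(t_k,[0,T])\big),\qquad k\in\mathbb{Z},
\end{equation}
imply $|h|\leq C_1\delta$ on $[0,T]$, where $C_1$ depends only on $g_1$ and $B_1$.
By Corollary \ref{cor:damping} with $(c_{ij})=\bI$, the probability of
(\ref{eq:samples}) is at least the product of the individual probabilities. This
product is at least $c(\delta)(1-e^{-\delta^2})^{B_1T}$, with $c(\delta)>0$
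independent of $T$.

Take $(C_1\delta)^2=\gamma^{r/m-1}/(2n)$. If all $mn$ entries satisfy
(\ref{eq:samples}), then Hadamard's inequality gives
$\det(\bI+\gamma\bH\bH^\dag)\leq(1+\gamma^{r/m}/2)^m\leq\gamma^r$ on $[0,T]$ for
large $\gamma$. Therefore
\[
\theta\leq-mnB_1\log(1-e^{-\delta^2})=B_1n(m-r)\log\gamma+O(1),
\]
and we may let $B_1\downarrow B$ after taking $\gamma\to\infty$.

\emph{Step 2: comparison with a block model.} Fix $0<\epsilon<1/4$ and put
$B_0=(1-\epsilon)B$. From now on $\gamma$ is large in terms of $\epsilon$ and
$S$, and the constants in $O(\epsilon)$ depend only on $m$ and $n$. A frequency
shift multiplies $\bH(t)$ by a scalar phase, so we may assume that $[0,B_0]$ lies
in the interior of the band. Choose a Schwartz function $g$ with $\hat g=1$ on
$[0,B_0]$, and $\sigma>0$, such that $\sigma^2|\hat g|^2\leq B_0S$.

Let $Q=\lceil\gamma^\epsilon\rceil$ and $L=Q/B_0$. Let $\bP_0,\ldots,\bP_{M-1}$ be
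independent copies of the polynomial matrix of Lemma \ref{lem:poly}, and let
$\bP_\nu=\bzero$ for all other integers $\nu$. Define
\[
\bZ(t)=Q^{-1/2}\bP_\nu(e^{2\pi\jmath t/L})\quad\text{for }\nu L\leq t<(\nu+1)L,
\qquad \widetilde\bH=\sigma\,g*\bZ .
\]
The functions $L^{-1/2}e^{2\pi\jmath kt/L}$, restricted to the blocks, are
orthonormal. By Bessel's inequality and Plancherel's theorem, an entry $\tilde h$
of $\widetilde\bH$ satisfies, for any scalars $\alpha_i$ and instants $\tau_i$,
\[
\E\Big|\sum_i\alpha_i\tilde h(\tau_i)\Big|^2\leq\frac{\sigma^2}{B_0}
\int|\hat g(f)|^2\Big|\sum_i\alpha_ie^{2\pi\jmath f\tau_i}\Big|^2df
\leq\E\Big|\sum_i\alpha_ih(\tau_i)\Big|^2 .
\]
The entries of each process are independent, so the covariance of
$\widetilde\bH$ is dominated by that of $\bH$. By Theorem \ref{th:complex},
$p(ML)$ is at most the probability that $\widetilde\bH$ is in outage throughout
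$[0,ML]$.

\emph{Step 3: separation of the blocks.} Let $\|\bP_\nu\|^2$ be the sum of the
squared moduli of the coefficients, so that
$\|Q^{-1/2}\bP_\nu(z)\|\leq\|\bP_\nu\|$ for $|z|=1$. Convolution with $g$ leaves
the periodic function $\bP_\nu(e^{2\pi\jmath t/L})$ unchanged. Hence, for
$(\nu+\epsilon)L\leq t\leq(\nu+1-\epsilon)L$,
\[
\|(g*\bZ)(t)-\bZ(t)\|\leq e_\nu:=\sum_{j\neq0}\omega_j
\big(\|\bP_{\nu+j}\|+\|\bP_\nu\|\big),\qquad
\omega_j=\int_{|\tau|\geq\epsilon L|j|}|g(\tau)|\,d\tau .
\]
Since $g$ decays faster than any power, $\sum_{j\neq0}\omega_j\leq\gamma^{-2}$. By
Chernoff's bound, $\sum_\nu\|\bP_\nu\|^2\leq M\gamma$ outside an event of
probability at most $q_0^M$, where $q_0=2^{mnQ}e^{-\gamma/2}$. When this bound
holds, $\sum_\nu e_\nu\leq2M\gamma^{-3/2}$, so $e_\nu\leq\gamma^{-1/2}$ for at
least $(1-\epsilon)M$ of the $M$ blocks.

For such a block and the above $t$, we have
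$s_k(\bZ)\leq\sigma^{-1}s_k(\widetilde\bH)+\gamma^{-1/2}$. It follows that
$\gamma^m\det(\bZ\bZ^\dag)\leq
C\det(\bI+\gamma\widetilde\bH\widetilde\bH^\dag)$, with $C$ depending only on
$\sigma$ and $m$. So an outage of $\widetilde\bH$ throughout $[0,ML]$ forces
\begin{equation}\label{eq:arc}
\det\big(\bP_\nu(z)\bP_\nu(z)^\dag\big)\leq\Delta_0^2:=CQ^m\gamma^{r-m}
\quad\text{for }z=e^{2\pi\jmath\tau},\ \epsilon\leq\tau\leq1-\epsilon .
\end{equation}
The events (\ref{eq:arc}) are independent, with a common probability $q$. Thus
\begin{equation}\label{eq:blocks}
p(ML)\leq q_0^M+2^Mq^{(1-\epsilon)M}.
\end{equation}

\emph{Step 4: a single block.} Suppose that (\ref{eq:arc}) holds and that
$\|\bP_\nu\|^2\leq\gamma$. The latter fails with probability at most $q_0$. Each
$m\times m$ minor is a polynomial of degree less than $mQ$. Its modulus is at most
$\Delta_0$ on the arc, by the Cauchy--Binet formula, and at most
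$\Delta_1=(Q\gamma)^{m/2}\geq\Delta_0$ on the whole circle. Its coefficients are
averages, with unimodular factors, of its values at the $(mQ)$th roots of unity.
At most $2\epsilon mQ+1$ of these roots lie outside the arc.

Consequently the vector $\bb$ of Lemma \ref{lem:poly} is the sum of two vectors.
The first has norm at most $\sqrt N\Delta_0$. The second has norm at most
$\sqrt N\Delta_1$ and lies in a fixed subspace $W$ of dimension at most
$D=n(2\epsilon mQ+1)$. So $\bb\in E$, where $E$ is the product of the ball of
radius $\sqrt N\Delta_0$ in $W^\perp$ and the ball of radius $2\sqrt N\Delta_1$ in
$W$. Since $\log Q\sim\epsilon\log\gamma$,
\[
\log\frac{\vol E}{\pi^N}\leq N\log(N\Delta_0^2)+D\log\frac{4\Delta_1^2}{\Delta_0^2}
=-\big(n(m-r)+O(\epsilon)\big)Q\log\gamma .
\]
Apply (\ref{eq:smallball}) with $s=1-\epsilon$. The gamma function factor has
logarithm $o(Q\log\gamma)$, and $-\log q_0$ grows faster than $Q\log\gamma$. Hence
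$\log q\leq-(n(m-r)-O(\epsilon))Q\log\gamma$. Letting $M\to\infty$ in
(\ref{eq:blocks}) and using $Q/L=B_0$, we obtain
\[
\liminf_{\gamma\to\infty}\frac{\theta}{\log\gamma}
\geq B_0\big(n(m-r)-O(\epsilon)\big).
\]
Finally, let $\epsilon\to0$.
\end{proof}

Formula (\ref{eq:exponent}) differs from the prediction of a model with one
independent channel per coherence time $1/B$. For a flat spectrum, the samples
$\bH(k/B)$ are independent. For integer $r$, the probability that all of them are
in outage decays at the rate $(1+o(1))B(m-r)(n-r)\log\gamma$, by the tradeoff of
Zheng and Tse \cite{ZT}. Requiring outage between the samples as well multiplies
the rate by $n/(n-r)$, which equals $4$ for a $4\times4$ channel at $r=3$. The
slope $n(m-r)$ agrees with the growth in $Q$ of the diversity order
$(Qn-r)(m-r)$ given for channels with $Q$ taps in \cite{MS,CB}. There $Q$ is fixed
as $\gamma\to\infty$, whereas in (\ref{eq:exponent}) the duration tends to
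infinity first.

\section{Conclusion}\label{sec:conclusion}
The best constants comparing two zero-mean Gaussian laws on product sets are
given by the block minors of their covariances. This holds for symmetric convex
factors in the real case, and for balanced pseudoconvex factors in the circularly
symmetric complex case. The complex theorem bounds the joint CDF of the mutual
informations, or of products of leading singular values, of any number of
correlated matrices. For Rayleigh channels with i.i.d. sub-channels, it shows that
convolving the Doppler spectrum cannot make long outages more likely, and it
leads to the high-SNR outage duration exponent $Bn(m-r)\log\gamma$ for spectra
that fill a band of width $B$. Channels with a nonzero mean, and the individual
eigen-channels other than the strongest, are not covered.

\end{document}
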